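# Isometry Invariant Recognition from Logarithmically Many Points: Sharp Bounds for Non-Collapsed Closed Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Mémoli and Sapiro compare two shapes by choosing $n$ points on each and searching the other shape for a copy of their distance matrix. To detect a Gromov–Hausdorff distance $\varepsilon$ in dimension $k$, they use about $\varepsilon^{-k}$ points. We determine how far this number can be reduced.

We consider closed connected Riemannian manifolds of a fixed dimension $k\ge2$. We assume either upper bounds on sectional curvature and volume and a lower bound on the injectivity radius, or lower bounds on sectional curvature and volume and an upper bound on the diameter. Let $\varepsilon$ be small and let $\ell=\log(1/\varepsilon)$. If two manifolds of such a class are at distance at least $\varepsilon$ and $n\ge C\ell$, then some $n$ points of one of them cannot be matched in the other with error below $c\,\varepsilon\min\{1,\log(n/\ell)/\ell\}$.

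We construct almost flat tori which show that this is optimal up to constants, and that $\ell/4$ points may reveal no difference at all. The points must depend on both shapes. Any rule that selects them from each shape separately needs at least $c\,\varepsilon^{-1/2}$ points on these tori.

## Notation

| Symbol | Meaning |
|---|---|
| $B_X(x,r)$ | Open ball in the metric space $X$. |
| $d_{\mathcal H}$, $d_{\mathcal{GH}}$ | Hausdorff and Gromov–Hausdorff distances. |
| $\Vert\cdot\Vert$ | Maximum norm of a vector or matrix. |
| $D(x_1,\dots,x_n)$ | Matrix of pairwise distances. |
| $\mathbf K_n(X)$ | Set of distance matrices of all $n$-tuples in $X$. |
| $d_n$ | Matching distance with $n$ points, Equation (1). |
| $\omega_n(\varepsilon)$ | Infimum of $d_n$ over pairs with $d_{\mathcal{GH}}\ge\varepsilon$, Equation (2). |
| $C$, $c$ | Positive constants depending only on the class of shapes. They may change from line to line. |

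## 1 Introduction

A shape given by a point cloud is known only through finitely many interpoint distances. Mémoli and Sapiro [10] built a recognition framework on such data. They select an $n$-point covering net on each of two shapes and look for the best metric copy of each net inside the other shape. The larger of the two matching errors, which they call $d_{\mathcal F}$, is combined with covering radii to bound $d_{\mathcal{GH}}$. The additive error is of the order of the covering radius of the nets, which is $n^{-1/k}$ in dimension $k$.

We ask how much $n$ points can reveal when they are not required to cover anything. Define

$$d_n(X,Y):=\tfrac12\,d_{\mathcal H}\big(\mathbf K_n(X),\mathbf K_n(Y)\big),\tag{1}$$

using the maximum norm on matrices. For manifolds, and in the absence of sampling error, this is the supremum of $d_{\mathcal F}$ over all choices of the two $n$-point sets. The best possible performance on a class $\mathcal A$ of shapes is therefore described by

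$$\omega_n(\varepsilon):=\inf\{d_n(X,Y):\ X,Y\in\mathcal A,\ d_{\mathcal{GH}}(X,Y)\ge\varepsilon\}.\tag{2}$$

The sets $\mathbf K_n(X)$ are Gromov's *curvature sets*. Taken for all $n$ together, they determine a compact metric space [6]. Mémoli [9] identified $\sup_n d_n$ with his modified Gromov–Hausdorff distance. Oles and Vixie [11] showed that this distance is not Lipschitz equivalent to $d_{\mathcal{GH}}$ in general. Curvature sets of small order are also used to build computable invariants [4]. For the classes of manifolds considered here, we know of no earlier rate in $n$ that is better than polynomial.

We show that the true rate is exponential. Let $\mathcal A$ be either of the classes described in the abstract, with parameters generous enough to admit the tori of §4. For small $\varepsilon$ and $\ell=\log(1/\varepsilon)$, we prove

$$\omega_n(\varepsilon)=0\ \ \text{ if } n\le \ell/4,\qquad\quad \omega_n(\varepsilon)\asymp\varepsilon\,\min\Big\{1,\frac{\log(n/\ell)}{\ell}\Big\}\ \ \text{ if } n\ge C\ell .\tag{3}$$

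Thus $\Theta(\log(1/\varepsilon))$ points are necessary and sufficient to tell the shapes apart. To recover their distance up to a constant factor, a power of $1/\varepsilon$ is necessary, and any positive power is sufficient.

The basic counting idea comes from witness sets for binary vectors [8] and from deterministic sampling in string matching [15]. There, repeated halving isolates some member of a finite family by logarithmically many coordinates. Two difficulties arise in the metric setting. First, a configuration can certify that certain distances occur in a shape, but not that others are absent. We use the topology of closed manifolds to find configurations that exclude each other. Second, matching errors accumulate. This produces the factor in (3), and our examples show that the loss is unavoidable.

Section 2 develops the geometric tools and Section 3 proves the recognition bound. Section 4 constructs the examples and completes the proof of (3). Section 5 discusses the hypotheses.

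## 2 Theoretical Foundations

A set is *$s$-separated* if its points are at mutual distances at least $s$. It is an *$s$-covering* if the open $s$-balls about its points cover the space. A maximal $s$-separated set is an $s$-covering.

Recall that $2d_{\mathcal{GH}}$ is the infimum of the distortions of correspondences. Hence $d_n\le d_{\mathcal{GH}}$. Also, $d_n$ satisfies the triangle inequality and is nondecreasing in $n$, since tuples may contain repeated points.

**Definition 1 (Tame Class)** *A class $\mathcal A$ of metric spaces is tame if there are $k$, $P$, $r_0>0$ and $\Lambda\ge1$ such that every $X\in\mathcal A$ is homeomorphic to a closed connected smooth $k$-manifold and satisfies:*

- *(T1) $\operatorname{diam}X\le\Lambda$, and $(r_0/2)$-separated subsets have at most $P$ points.*
- *(T2) For $r\le r_0$, every ball $B_X(x,r)$ is contractible in $B_X(x,\Lambda r)$.*
- *(T3) For every finite $r_0$-covering $A$ and all $x,y\in X$,*
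$$\max_{a\in A}|d(a,x)-d(a,y)|\ge d(x,y)/\Lambda .$$

### 2.1 Intermezzo: Euclidean Distances

Consider the boundaries of convex bodies in $\mathbb R^{k+1}$ which contain the unit ball and lie in the concentric ball of radius $\Delta$. With the Euclidean distance, they form a tame class.

Indeed, radial projection to the sphere is uniformly bi-Lipschitz, which gives (T1) and (T2). Given $x\neq y$, any $\frac12$-covering contains points $a,a'$ with $\langle a-a',x-y\rangle\ge|x-y|$. Condition (T3) then follows from the identity

$$\big(|x-a'|^2-|y-a'|^2\big)-\big(|x-a|^2-|y-a|^2\big)=2\langle a-a',x-y\rangle .$$

### 2.2 Geodesic Distances

Fix $k\ge2$ and positive numbers $\iota,V,v,\Delta$. We consider two classes of closed connected Riemannian $k$-manifolds:

$$\mathcal A_+=\{\sec\le1,\ \operatorname{inj}\ge\iota,\ \operatorname{vol}\le V\},\qquad \mathcal A_-=\{\sec\ge-1,\ \operatorname{vol}\ge v,\ \operatorname{diam}\le\Delta\}.$$

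The first corresponds to the class in [10, §3.4], with the injectivity radius bound that Günther's volume inequality requires.

Bi-Lipschitz embeddings by distance functions are familiar in both Riemannian and Alexandrov geometry, see for example [14, 16]. We need a uniform estimate for *every* fine covering, so we include a proof. Besides the standard comparison theorems, we use two published results.

- **Grove–Petersen [7].** In a member of $\mathcal A_-$, points $x,y$ with $d(x,y)<c$ can be joined by a path of length at most $C\,d(x,y)$ which depends continuously on $(x,y)$.
- **Greene–Wu [5].** On a closed manifold, Riemannian convolution approximates a Lipschitz function uniformly by smooth functions. Up to an arbitrarily small error, it preserves continuous upper bounds on the local Lipschitz constant and on the Hessian, the latter understood in the barrier sense.

**Proposition 1** *The classes $\mathcal A_+$ and $\mathcal A_-$ are tame.*

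***Proof:*** If $A$ is an $r$-covering and $d(x,y)\ge4r$, a point $a\in A$ within $r$ of $x$ gives $d(a,y)-d(a,x)\ge d(x,y)/2$. So only pairs with $0<d(x,y)<4r$ matter in (T3).

*The class $\mathcal A_+$.* Günther's inequality bounds the size of separated sets, and connectedness then bounds the diameter. Balls of radius at most $\iota$ are contractible. This gives (T1) and (T2).

Put $R=\min(\iota,1)/10$ and $r_0=R/10$. Let $e$ be the unit vector at $y$ pointing away from $x$, and choose $a\in A$ within $r_0$ of $\exp_y(Re)$. Rauch's theorem gives $|\exp_y^{-1}a-Re|\le R/5$. Hence the derivative of $d(a,\cdot)$ at $y$ in the direction of $x$ is at least $1/2$. The segment from $y$ to $x$ lies in $B_X(a,2R)$, where $d(a,\cdot)$ is convex. Therefore $d(a,x)-d(a,y)\ge d(x,y)/2$.

*The class $\mathcal A_-$.* Bishop–Gromov gives (T1) and Grove–Petersen gives (T2). Let $r$ be small, let $A$ be an $r$-covering, and let $0<\delta=d(x,y)<4r$. Suppose that

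$$|d(a,x)-d(a,y)|\le r^3\delta\qquad\text{for all }a\in A.\tag{4}$$

We derive a contradiction, with constants independent of $r$ and $\delta$. The distance estimates are the usual ones for gradient flows of semiconcave functions [13].

Let $\varrho=\min(d(x,\cdot),d(y,\cdot))$. By Hessian comparison, $\operatorname{Hess}(\varrho^2/2)\le1+\varrho$ in the barrier sense. Put $\zeta=r^3\delta^2$ and choose a smooth $F$ with

$$|F-\varrho^2/2|\le\zeta,\qquad|\nabla F|\le\varrho+\zeta,\qquad\operatorname{Hess}F\le1+\varrho+\zeta .$$

Let $\Phi_t$ be the flow of $\nabla F$, and define $T$ by $e^T=10\Delta/\delta$.

A trajectory starting in $W=\{\varrho\le\delta\}$ satisfies $\varrho\le2\delta e^t$ at time $t$. Along a shortest path between two points with $\varrho\le2\delta e^t$, the Hessians of $F$ and of $F_x:=d(x,\cdot)^2/2$ are at most $\kappa(t):=1+6\delta e^t$. Note that $\int_s^T\kappa\le T-s+60\Delta$. The first variation formula shows that $\Phi_T$ is $(C/\delta)$-Lipschitz on $W$.

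Fix $a\in A$. Let $\alpha(t)$ be the point at distance $e^{t-T}d(x,a)$ from $x$ on a fixed shortest path to $a$. For $t<T$ this is a gradient line of $F_x$, and $d(x,\alpha(t))\le\delta e^t/10$. By (4), $d(y,\alpha)\ge d(x,\alpha)-r^3\delta$. Consequently

$$(F_x-F)(\alpha(t))\le2r^3\delta^2e^t,$$

while $F_x-F\ge-\zeta$ everywhere.

Put $\beta(t)=\Phi_t(\alpha(0))$ and $u(t)=d(\alpha(t),\beta(t))^2$. First variation and the Hessian bounds give, for almost every $t$,

$$\tfrac12u'\le\kappa u+(F_x-F)(\alpha)-(F_x-F)(\beta)\le\kappa u+3r^3\delta^2e^t .$$

Since $u(0)=0$, Gronwall's inequality yields $u(T)\le Cr^3\delta^2e^{2T}\le Cr^3<r^2$. Thus the set $U_a:=\Phi_T^{-1}(B_X(a,r))$ contains a point within $\delta/10$ of $x$. By symmetry, it contains a point within $\delta/10$ of $y$.

The set $U_a$ is connected, because $\Phi_T$ is a diffeomorphism. So $d(x,\cdot)$ takes every value in $[\delta/10,9\delta/10]$ on it. Hence $U_a\cap B_X(x,\delta)$ contains an $r\delta$-separated set of at least $1/(2r)$ points.

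Let $a$ range over a maximal $10r$-separated subset of $A$. This subset has at least $cr^{-k}$ elements, by Bishop's inequality and the lower volume bound. By the Lipschitz bound on $\Phi_T$, points obtained from different elements are at least $cr\delta$ apart. We have found a $cr\delta$-separated set of at least $cr^{-k-1}$ points in $B_X(x,\delta)$. Bishop–Gromov allows only $Cr^{-k}$. So (4) is impossible for small $r$, and (T3) holds with $r_0=r$ and $\Lambda\ge r^{-3}$. $\square$

### 2.3 A Topological Lemma

Work in $\mathbb R^N$ with the maximum norm, and fix $j,\Lambda',r'$. Call $\Gamma\subset\mathbb R^N$ *admissible* if it is homeomorphic to a closed connected smooth $j$-manifold, has diameter at most $\Lambda'$, and satisfies (T2) with constants $\Lambda',r'$.

The next lemma is a quantitative form of invariance of domain. Its proof uses the controlled extension technique of [12]. For a related use of the fundamental class, see [1].

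**Lemma 1** *There are $C_1\ge1$ and $\eta_0>0$, depending only on $j,\Lambda',r'$, with the following property. Let $\Gamma,\Gamma'$ be admissible, let $u\in\Gamma$, and let $0<\eta\le\min(\eta_0,R)$. Suppose every point of $\Gamma\cap B(u,C_1R)$ is within $\eta$ of $\Gamma'$. Then every $z\in\Gamma'$ with $\|z-u\|\le R$ is within $C_1\eta$ of $\Gamma$.*

***Proof:*** The constants $C$ in this proof do not depend on $C_1$. Let $K$ be a finite complex of dimension at most $j$, and let $s$ be small. Subdividing $K$ and extending over skeleta by (T2) gives two facts.

- A continuous map $K\to\mathbb R^N$ with image within $s$ of an admissible set is $Cs$-close to a continuous map into that set.
- Two $s$-close continuous maps from $K$ into an admissible set are homotopic in it, with tracks of diameter at most $Cs$.

Also, for every $s>0$, points of an admissible set at distance at most $s$ are joined in it by a path of diameter at most $Cs$. For large $s$ this follows from connectedness and the diameter bound.

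Triangulate $\Gamma$ and $\Gamma'$ with simplices of diameter less than $\eta$. Put $R'=(C_1-1)R$. Let $\sigma$ be the mod 2 sum of the $j$-simplices of $\Gamma$ that meet $B(u,R')$, and let $K$ be its support. Then $\partial\sigma$ lies outside $B(u,R')$, and $\sigma$ generates $H_j(\Gamma,\Gamma\setminus\{u\};\mathbb Z_2)$.

The set $K$ is within $\eta$ of $\Gamma'$. After subdividing $K$, simplicial approximation gives a simplicial map $f:K\to\Gamma'$ which moves points by at most $C\eta$. There is also a continuous $g:f(K)\to\Gamma$ which moves points by at most $C\eta$. The map $g\circ f$ is homotopic to the inclusion, with tracks of diameter at most $C\eta$. For large $C_1$, the tracks starting on $\partial\sigma$ avoid $u$.

Let $\sigma'=f_\#\sigma$ be the image simplicial chain. We have shown that $g_*[\sigma']\ne0$ in $H_j(\Gamma,\Gamma\setminus\{u\};\mathbb Z_2)$. So the support of $\sigma'$ contains a point $z_0$ with $g(z_0)=u$, and $\|z_0-u\|\le C\eta$.

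Join $z_0$ to $z$ by a path in $\Gamma'\cap B(u,CR)$. For large $C_1$ this path avoids $\partial\sigma'$, which lies outside $B(u,R'-C\eta)$. At a point off $\partial\sigma'$, the chain $\sigma'$ contains either all or none of the $j$-simplices through that point. Hence the whole path lies in the support of $\sigma'$. In particular $z\in f(K)$, so $z$ is within $C\eta$ of $\Gamma$. $\square$

## 3 Recognition from Few Points

**Theorem 1** *For every tame class $\mathcal A$ there are $C_0\ge1$ and $c_0>0$ such that, for all $X,Y\in\mathcal A$ and all integers $n,b$ with $1\le b\le n/C_0$,*

$$d_{\mathcal{GH}}(X,Y)\le C_0\max\Big\{\,b\,d_n(X,Y),\ \Big(\frac{C_0b}{n}\Big)^{c_0b}\Big\}.\tag{5}$$

*In particular, $d_{\mathcal{GH}}(X,Y)\le C\big(n\,d_n(X,Y)+e^{-cn}\big)$ for every $n$.*

The last assertion follows by taking $b=\lfloor n/(eC_0)\rfloor$, and from the diameter bound when $n$ is small. For the proof of (5), fix $X,Y\in\mathcal A$ with $\varepsilon:=d_{\mathcal{GH}}(X,Y)>0$.

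### 3.1 Frames

We first find a covering whose approximate copies are again coverings. Let $\nu(s)$ be the largest size of an $s$-separated subset of $X$ or of $Y$. On $[r_0/2,r_0]$ this function is nonincreasing, with values in $\{1,\dots,P\}$. Put $\tau_0=r_0/(2P)$. By the pigeonhole principle, some $s\in[r_0/2+\tau_0,r_0]$ satisfies $\nu(s-\tau_0)=\nu(s)=:p$. Fix an $s$-separated $p$-tuple $a^0$ in one of the two spaces.

A *frame* is a pair $t=(Z,a)$ with $Z\in\{X,Y\}$, $a\in Z^p$ and $\|D(a)-D(a^0)\|\le\tau_0$. Such a tuple is $(s-\tau_0)$-separated and has the largest possible size. It is therefore an $r_0$-covering of $Z$. Define

$$\Gamma_t:=\{D(a,x,x'):\ x,x'\in Z\}\subset\mathbb R^N,\qquad N=(p+2)^2 .$$

By (T3), the map $(x,x')\mapsto D(a,x,x')$ is bi-Lipschitz for the maximum metric on $Z\times Z$, with constants $1/\Lambda$ and $2$. So all the sets $\Gamma_t$ are admissible, with $j=2k$ and uniform constants.

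**Lemma 2** *If $t=(X,a)$ and $t'=(Y,a')$ are frames, then $d_{\mathcal H}(\Gamma_t,\Gamma_{t'})\ge\varepsilon/(3\Lambda)$.*

***Proof:*** Let $\tau=d_{\mathcal H}(\Gamma_t,\Gamma_{t'})$. Write $x\sim y$ if $|d(a_i,x)-d(a_i',y)|\le\tau$ for all $i$. This is a correspondence.

Given $x\sim y$ and $x'\sim y'$, choose $z,z'\in Y$ with $\|D(a,x,x')-D(a',z,z')\|\le\tau$. By (T3), both $d(y,z)$ and $d(y',z')$ are at most $2\Lambda\tau$. The distortion is thus at most $(1+4\Lambda)\tau$, which gives $\varepsilon\le3\Lambda\tau$. $\square$

### 3.2 Configurations That Exclude Each Other

**Lemma 3** *There are constants $q\in\mathbb N$ and $c_1>0$ with the following property. For any frames $t,t'$ with $\tau=d_{\mathcal H}(\Gamma_t,\Gamma_{t'})>0$, there are sets $T\subset\Gamma_t$ and $T'\subset\Gamma_{t'}$, of at most $q$ points each, such that no frame $t''$ has all of $T\cup T'$ within $c_1\tau$ of $\Gamma_{t''}$.*

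***Proof:*** Put $c_1=\min\{1/(4C_1),\eta_0/(2\Lambda)\}$, and note that $\tau\le\Lambda$. By symmetry we may assume that some $u'\in\Gamma_{t'}$ is at distance $\tau$ from $\Gamma_t$. Let $u\in\Gamma_t$ be a nearest point.

Take $T'=\{u'\}$, and let $T$ be a maximal $c_1\tau$-separated subset of $\Gamma_t\cap B(u,2C_1\tau)$. It has at most $(1+4C_1/c_1)^N$ points.

Suppose $T\cup T'$ is within $c_1\tau$ of $\Gamma_{t''}$. Choose $z\in\Gamma_{t''}$ within $c_1\tau$ of $u'$. Lemma 1, with $R=2\tau$ and $\eta=2c_1\tau$, puts $z$ within $2C_1c_1\tau$ of $\Gamma_t$. Then $\tau\le(2C_1+1)c_1\tau<\tau$, a contradiction. $\square$

### 3.3 The Counting Argument

***Proof of Theorem 1:*** Put

$$\rho=\frac{c_1\varepsilon}{3\Lambda},\qquad \eta=2d_n(X,Y),\qquad J=\Big\lfloor \frac{n}{P+2q}\Big\rfloor .$$

Taking $C_0\ge2(P+2q)$ ensures $J\ge n/C_0\ge b$. If $b\eta>\min(\rho/2,\tau_0)$, then $\varepsilon\le Cb\,d_n(X,Y)$, because $\varepsilon\le\Lambda$. So assume

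$$b\eta\le\min(\rho/2,\tau_0).\tag{6}$$

In each of $X^p$ and $Y^p$, choose a maximal $(\rho/4)$-separated set of frames, for the maximum metric. Let $\mathcal F$ be the union of these two sets. Every $\Gamma_t$ is within Hausdorff distance $\rho/2$ of $\Gamma_{\bar t}$ for some $\bar t\in\mathcal F$. By (T1) and (T3), each space maps into $[0,\Lambda]^P$ with distances shrinking by a factor of at most $\Lambda$. Hence

$$\#\mathcal F\le2(1+4\Lambda^2/\rho)^{P^2}\le(C/\varepsilon)^{P^2}.\tag{7}$$

For finite $S\subset\mathbb R^N$, let $\mathcal F(S)$ be the set of $\bar t\in\mathcal F$ such that all of $S$ is within $\rho$ of $\Gamma_{\bar t}$. Fix a matrix $u_0$ of the form $D(a^0,x,x')$.

*Claim.* Let $0\le i\le J$ and $0\le l\le b$. Suppose that $u_0\in S$, that $\#S\le1+(J-i)q$, and that $S$ is within $(b-l)\eta$ of $\Gamma_t$ for some frame $t=(Z,a)$. Then $\#\mathcal F(S)\ge\binom il$.

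We use induction on $i$. By (6), $\mathcal F(S)$ is nonempty. This settles the cases $i=0$ and $l=0$.

Let $i,l\ge1$. For each $u\in S$, choose $x_u,x_u'\in Z$ with $\|D(a,x_u,x_u')-u\|\le(b-l)\eta$. Together with $a$, these are at most $P+2Jq\le n$ points. They can therefore be matched in the other space $Z'$, with all distances changing by at most $\eta$. Let $a'$ be the tuple matched to $a$.

The matrix $D(a^0)$ is the corner block of $u_0\in S$. Hence

$$\|D(a')-D(a^0)\|\le(b-l+1)\eta\le\tau_0 .$$

So $t'=(Z',a')$ is a frame, and $S$ is within $(b-l+1)\eta$ of $\Gamma_{t'}$.

Apply Lemma 3 to $t,t'$. By Lemma 2 we have $c_1\tau\ge\rho$. Thus $\mathcal F(S\cup T)$ and $\mathcal F(S\cup T')$ are disjoint subsets of $\mathcal F(S)$. The set $S\cup T$ satisfies the hypotheses of the claim for $(i-1,l)$, with the frame $t$. The set $S\cup T'$ satisfies them for $(i-1,l-1)$, with the frame $t'$. Therefore

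$$\#\mathcal F(S)\ge\binom{i-1}{l}+\binom{i-1}{l-1}=\binom il ,$$

which proves the claim.

Now take $S=\{u_0\}$, $i=J$ and $l=b$. Together with (7), this gives

$$\Big(\frac{n}{C_0b}\Big)^b\le\binom Jb\le\Big(\frac C\varepsilon\Big)^{P^2}.$$

Inequality (5) follows with $c_0=P^{-2}$ and $C_0$ large. $\square$

### 3.4 Passing to Point Clouds

**Corollary 1** *In the setting of Theorem 1, let $\mathbb X\subset X$ and $\mathbb Y\subset Y$ be finite coverings of radii $r$ and $r'$. Then*

$$\frac{d_{\mathcal{GH}}(X,Y)-C_0(C_0b/n)^{c_0b}}{C_0b}-(r+r')\le d_n(\mathbb X,\mathbb Y)\le d_{\mathcal{GH}}(X,Y)+r+r'.$$

***Proof:*** The triangle inequality and $d_n\le d_{\mathcal{GH}}$ give $|d_n(\mathbb X,\mathbb Y)-d_n(X,Y)|\le r+r'$. Now use (5). $\square$

**Remark 1** This is a two-sided relation of the kind sought in [10, Equation (7)]. The clouds must still be dense. What has been reduced is the size of the configurations being matched.

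## 4 Examples

Let $\mathcal G$ be the class of closed connected Riemannian $k$-manifolds with

$$|\sec|\le1,\qquad \operatorname{inj}\ge1/2,\qquad 1\le\operatorname{vol}\le2^k,\qquad \operatorname{diam}\le k .$$

It lies in $\mathcal A_+$ when $\iota\le1/2$ and $V\ge2^k$. It lies in $\mathcal A_-$ when $v\le1$ and $\Delta\ge k$. All our examples belong to $\mathcal G$.

### 4.1 Tori with Ridges

Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $[-\frac14,\frac14]$, with $\phi(0)=1$. Let $L\ge3$ be an integer, put $\delta=1/(50L)$, and let

$$0<h\le c_2\delta^2,\tag{8}$$

where $c_2$ is a small constant depending only on $\phi$. For a cyclic word $w\in[0,1]^{\mathbb Z_L}$, define a function on $\mathbb R/2\mathbb Z$ by

$$f_w(r)=1+h\sum_{i\in\mathbb Z_L}\sum_\pm\phi\Big(\frac{r-r_i^\pm}{\delta}\Big),\qquad r_i^\pm=\big(100i\pm(10+10w_i)\big)\delta .$$

Let $X_w$ be the torus $(\mathbb R/2\mathbb Z)\times(\mathbb R/\mathbb Z)\times(\mathbb R/2\mathbb Z)^{k-2}$ with the metric

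$$dr^2+f_w(r)^2d\theta^2+|dz|^2 .$$

The *$i$-th cell* is the band $|r-100i\delta|\le50\delta$. It contains two *crests* $\{r=r_i^\pm\}$, whose separation records the letter $w_i$.

We check that $X_w\in\mathcal G$. The curvature of the $(r,\theta)$ factor is $-f_w''/f_w$, which has absolute value at most $1$ by (8). Along a geodesic, $f_w^2\dot\theta$ and $\dot z$ are constant, and if both vanish then $\dot r$ is constant. So a closed geodesic winds around one of the circle factors and has length at least $1$. Klingenberg's lemma gives $\operatorname{inj}\ge1/2$. The volume and diameter bounds follow from $1\le f_w\le2$.

Sliding a ridge along a flat cylinder is a known way to preserve scattering data, see [2, 3]. Here it makes each point sensitive to only one letter.

**Lemma 4** *Let $I\subset\mathbb Z_L$ and $s\in\mathbb Z_L$, and suppose $|w_i-w'_{i+s}|\le\beta$ for all $i\in I$. Then the translation $r\mapsto r+100s\delta$ from $X_w$ to $X_{w'}$ changes distances between points of the cells in $I$ by at most $Ch\beta$.*

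***Proof:*** We may assume $s=0$. Replacing $w_i$ by $w_i'$ for all $i\in I$ changes $f_w$ by at most $Ch\beta$. Lengths change by a factor of at most $1+Ch\beta$, so distances change by at most $Ch\beta$.

It remains to show that changing one letter does not affect distances between points outside the interior of its cell. By the product structure, we may take $k=2$. It suffices to show that the intrinsic distances between boundary points of a cell do not depend on its letter.

Two points on the same boundary circle are at their distance in $\mathbb R/\mathbb Z$, because $f_w\ge1$ with equality on that circle.

For a band $\{r_1\le r\le r_2\}$ with $f_w=1$ at both ends, let $G(\theta)$ be the intrinsic distance from $(r_1,0)$ to $(r_2,\theta)$. Cut the band along a circle where $f_w=1$, and let $G_1,G_2$ be the functions of the two pieces. The part of a path between its first and last visits to this circle can be replaced by an arc of the circle without increasing length. Hence

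$$G(\theta)=\min_{\theta'}\big(G_1(\theta')+G_2(\theta-\theta')\big).$$

This operation is commutative and associative. A cell consists of two fixed ridge bands and three flat bands of fixed total width. Its function $G$ is therefore independent of its letter. $\square$

A *symmetry* of $\mathbb Z_L$ is a map $i\mapsto s\pm i$.

**Lemma 5** *If $d_{\mathcal{GH}}(X_w,X_{w'})<h/1000$, there is a symmetry $\pi$ with $|w_i-w'_{\pi(i)}|\le1/20$ for all $i$.*

***Proof:*** Let $\operatorname{sys}(x)$ be the length of a shortest noncontractible loop based at $x$. We first show that, for $x=(r,\theta,z)$,

$$f_w(r)-h/10\le\operatorname{sys}(x)\le f_w(r).\tag{9}$$

The $\theta$-circle gives the upper bound. A loop that winds in $r$ or $z$ has length at least $2$. Consider a loop that winds only in $\theta$. Let $t$ be the largest deviation of its lifted $r$-coordinate from the initial value, and let $\mu=\max|f_w'|$. Then $\int|\dot r|\ge2t$ and $\int f_w|\dot\theta|\ge f_w(r)-\mu t$. So

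$$f_w(r)\le\int\Big(f_w|\dot\theta|+\frac\mu2|\dot r|\Big)\le\sqrt{1+\mu^2/4}\ \cdot\text{length}.$$

By (8), $\mu^2\le c_2h\max|\phi'|^2$. This proves (9) for small $c_2$.

Take a correspondence of distortion $\gamma<h/500$. We claim that $\operatorname{sys}$ differs by at most $20\gamma$ at corresponding points $x,x'$. Cut a shortest noncontractible loop at $x$ into $20$ arcs of length at most $1/10$. Replace the vertices by corresponding points, using $x'$ for $x$, and join them by shortest paths. The length increases by at most $20\gamma$.

Suppose the new loop were contractible. Triangulate a null-homotopy finely and transfer its vertices back, returning the $20$ vertices to their original positions. Join adjacent vertices by shortest paths. Every triangle has perimeter less than $1$ and can be filled. The boundary polygon is homotopic to the original loop, because each of its $20$ pieces lies with the original arc in a ball of radius $1/2$. This contradiction, and symmetry, prove the claim.

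By (9), the values of $f_w$ and $f_{w'}$ at corresponding points differ by less than $h$. So a point on a crest corresponds only to points within $\delta/4$ of a crest. Crests are connected and at least $20\delta$ apart, and $\gamma<\delta/2$. The correspondence therefore induces maps between the two sets of crests, and these maps are mutually inverse. Each increases distances between crests by at most $\gamma+\delta/2\le\delta$. We obtain a bijection which changes these distances by at most $\delta$.

The two crests of cell $i$ are at distance $(20+20w_i)\delta\le40\delta$. Crests of different cells are at distance at least $60\delta$. So the bijection induces a permutation $\pi$ of the cells, with $|w_i-w'_{\pi(i)}|\le1/20$. Adjacent cells have crests within $80\delta$ of each other, while nonadjacent cells have none closer than $160\delta$. Thus $\pi$ preserves adjacency and is a symmetry. $\square$

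### 4.2 Two Families of Words

The first family will give exact matches.

**Lemma 6** *Let $L$ be large and $1\le n\le\log L$. There are $w,w'\in\{0,1\}^{\mathbb Z_L}$, not related by any symmetry, such that every binary pattern on every set of $n$ positions occurs in some translate of each word.*

***Proof:*** A set of $n$ positions has at least $L/n^2$ pairwise disjoint translates. So a uniformly random word misses some pattern with probability at most

$$(2L)^n\exp(-2^{-n}L/n^2).$$

Since $2^n\le L^{0.7}$, this is below $1/2$ for large $L$. At least $2^{L-1}$ words contain all patterns, and an orbit under the symmetries has at most $2L$ elements. $\square$

The second family realizes the accumulation of errors in §3.3.

**Lemma 7** *Let $2\le b\le n$ be integers. There are $L$ with $3\le L\le2(6n/b)^{4b}$ and words $w,w'\in[0,1]^{\mathbb Z_L}$ such that:*

1. *For every set $I$ of at most $n$ positions, some $s$ satisfies $|w_i-w'_{i+s}|\le1/b$ and $|w_i'-w_{i+s}|\le1/b$ for all $i\in I$.*
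2. *For every symmetry $\pi$, $\max_i|w_i-w'_{\pi(i)}|\ge1/2$.*

***Proof:*** Let $m=n+1$. Write $|x|_1$ for the $\ell^1$ norm on $\mathbb Z^m$, and $e_1,\dots,e_m$ for the standard basis. The number of vectors with $|x|_1\le4b$ is at most

$$\binom{2m+4b}{4b}\le M:=(6n/b)^{4b}.$$

Choose a prime $L\in(M,2M]$. A random homomorphism $\mathbb Z^m\to\mathbb Z_L$ vanishes on each nonzero vector of this ball with probability $1/L$. So some homomorphism $\chi$ is injective on $\{|x|_1\le2b\}$.

Put $W(x)=\max(0,1-|x|_1/b)$ if all coordinates of $x$ are nonnegative, and $W(x)=0$ otherwise. For $|x|_1\le2b$, set

$$\big(w_{\chi(x)},w'_{\chi(x)}\big)=\begin{cases}(W(x),0)&\text{if }|x|_1\text{ is even},\\ (0,W(x))&\text{if }|x|_1\text{ is odd}.\end{cases}$$

Set both words equal to zero at all other positions.

For assertion 1, we show that each position $i$ rules out at most one of the $n+1$ shifts $s=\chi(e_j)$. There are three cases.

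- If $i$ is not of the form $\chi(x)$ with $|x|_1\le b$, both words vanish at $i$ and at every $i+\chi(e_j)$.
- If $i=\chi(x)$ with $|x|_1\le b$ and $x$ nonnegative, adding $e_j$ switches the parity and changes $W$ by at most $1/b$. No shift is ruled out.
- If $i=\chi(x)$ with $|x|_1\le b$ and $x$ has a negative coordinate, then $W(x)=0$. Moreover $W(x+e_j)\neq0$ for at most one $j$.

Hence some shift works for all of $I$.

For assertion 2, suppose that $\pi(i)=s\pm i$ makes all differences smaller than $1/2$. Since $w_0=1$, we have $w'_s>0$. So $s=\chi(y)$ for a nonnegative vector $y\ne0$ with $|y|_1<b$. Choose $j$ with $y_j=0$. The position $i=\chi(\pm(e_j-y))$ satisfies $\pi(i)=\chi(e_j)$, so $w'_{\pi(i)}=1-1/b\ge1/2$. Both $e_j-y$ and $y-e_j$ have a negative coordinate, so $w_i=0$. This is a contradiction. $\square$

### 4.3 The Sharp Bound

**Theorem 2** *Let $k\ge2$ and let $\mathcal A$ be a tame class containing $\mathcal G$. Let $\varepsilon>0$ be sufficiently small and put $\ell=\log(1/\varepsilon)$.*

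1. *If $n\le\ell/4$, there are $X,Y\in\mathcal G$ with $\mathbf K_n(X)=\mathbf K_n(Y)$ and $d_{\mathcal{GH}}(X,Y)\ge\varepsilon$.*
2. *If $n\ge C\ell$, then*
$$c\,\varepsilon\min\Big\{1,\frac{\log(n/\ell)}{\ell}\Big\}\le\omega_n(\varepsilon)\le C\,\varepsilon\min\Big\{1,\frac{\log(n/\ell)}{\ell}\Big\}.$$

*The lower bound in assertion 2 holds for every tame class.*

***Proof:*** Take $h=1000\varepsilon$. For small $\varepsilon$, condition (8) holds whenever $L\le\varepsilon^{-1/3}$.

For assertion 1, use the words of Lemma 6 with $L=\lfloor\varepsilon^{-1/3}\rfloor$. Any $n$ points lie in at most $n$ cells. Lemma 4, with $\beta=0$, gives equality of the curvature sets. Lemma 5 gives $d_{\mathcal{GH}}\ge\varepsilon$.

For assertion 2, put $u=\log(n/\ell)$. By the choice of $C$, we may assume that $u$ exceeds any prescribed constant.

*Upper bound.* If $\ell/u<200$, take $L=3$, $w\equiv0$ and $w'\equiv1$. Lemmas 4 and 5 give $\omega_n(\varepsilon)\le C\varepsilon$, which suffices.

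Otherwise let $b=\lfloor\ell/(100u)\rfloor$. Then $2\le b\le n$ and $b\ge\ell/(200u)$, so

$$\log(6n/b)\le u+\log(1200u)\le2u .$$

The words of Lemma 7 have $\log L\le\log2+8bu\le\ell/3$, so (8) holds. Lemma 5 gives $d_{\mathcal{GH}}(X_w,X_{w'})\ge\varepsilon$. Lemma 4 gives $d_n(X_w,X_{w'})\le Ch/b\le C\varepsilon u/\ell$.

*Lower bound.* Apply Theorem 1 with $b=\lceil4\ell/(c_0u)\rceil$. For large $u$ we have $b\le\ell$, and hence $\log(n/(C_0b))\ge u/2$. Therefore

$$C_0(C_0b/n)^{c_0b}\le C_0e^{-2\ell}<\varepsilon .$$

If $d_{\mathcal{GH}}(X,Y)\ge\varepsilon$, then (5) forces $d_n(X,Y)\ge\varepsilon/(C_0b)\ge c\,\varepsilon\min\{1,u/\ell\}$. $\square$

### 4.4 Nets Chosen in Advance

In [10], each net is chosen without reference to the other shape, for example by farthest point sampling. No rule of this kind can attain the exponential rate. Neither can matching in only one direction, which is suggested for partial recognition in [10, Remark 9].

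**Theorem 3** *Let $k\ge2$ and $n\ge1$.*

1. *Suppose an $n$-tuple $N(X)$ is assigned to every $X\in\mathcal G$. There are $X,Y\in\mathcal G$ with $d_{\mathcal{GH}}(X,Y)\ge cn^{-2}$ such that $N(X)$ has an isometric copy in $Y$ and $N(Y)$ has one in $X$.*
2. *There are $X,Y\in\mathcal G$ with $\mathbf K_n(X)\subset\mathbf K_n(Y)$ and $d_{\mathcal{GH}}(X,Y)\ge cn^{-2}$.*

***Proof:*** Take $L=2n+1$ and $h=c_2\delta^2$. By Lemma 5, binary words with different numbers of ones give tori at distance at least $cn^{-2}$.

For each $w\in\{0,1\}^{\mathbb Z_L}$, choose a set $I(w)$ of at most $n$ cells containing $N(X_w)$. In the Hamming cube, mark the edges at $w$ whose directions belong to $I(w)$. At most $n2^L$ of the $L2^{L-1}$ edges are marked, so some edge $\{w,w'\}$ is unmarked. These words differ in exactly one letter and agree on $I(w)\cup I(w')$. Lemma 4 proves assertion 1.

For assertion 2, take $w\equiv0$ and let $w'$ have a single one. Any $n$ cells can be translated to avoid that letter, and Lemma 4 applies again. $\square$

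## 5 Extensions and Conclusions

### 5.1 Extensions

Both sides of (5) are continuous under Gromov–Hausdorff convergence. Theorem 1 therefore holds on the closure of a tame class. In particular, it applies to boundaries of convex bodies in $\mathbb R^3$, including polyhedra, with their geodesic distances, when area is bounded below and diameter above.

Bounds on finitely many derivatives of the metric do not improve (3). For fixed $s\ge2$, use $L\le\varepsilon^{-1/(s+1)}$ in the proof of Theorem 2. Then $\|f_w-1\|_{C^s}\le C_s h\delta^{-s}\to0$, and only the constants change, including the constant $1/4$.

Covering number bounds alone do not suffice for Theorem 1. Let $X$ be the grid of $m^k$ points in $\mathbb R^k/\mathbb Z^k$, with $m\ge2$, and let $Y$ be $X$ with one point removed. Translations show that $\mathbf K_n(X)=\mathbf K_n(Y)$ for $n<m^k$. Any correspondence relates two points of $X$ to one point of $Y$, so $d_{\mathcal{GH}}(X,Y)\ge1/(2m)$. For such spaces the rate $n^{-1/k}$ cannot be improved.

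### 5.2 Conclusions

For tame classes containing $\mathcal G$, we have determined up to constants the number of points needed to distinguish two shapes at distance $\varepsilon$. Above a constant multiple of that number, we have also determined the order of the matching error that the points can force.

Two questions remain. We do not know whether (T3) can be replaced by a doubling condition. We also do not know whether the examples can be realized, with the same bounds, by convex surfaces in $\mathbb R^3$.

## References

[1] H. Adams, F. Frick, S. Majhi, and N. McBride, "Hausdorff vs Gromov–Hausdorff distances," arXiv:2309.16648.

[2] C. Croke, "Scattering rigidity with trapped geodesics," *Ergodic Theory Dynam. Systems* **34**, 2014.

[3] C. Croke and B. Kleiner, "Conjugacy and rigidity for manifolds with a parallel vector field," *J. Differential Geom.* **39**, 1994.

[4] M. Gómez and F. Mémoli, "Curvature sets over persistence diagrams," arXiv:2103.04470.

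[5] R. E. Greene and H. Wu, "$C^\infty$ approximations of convex, subharmonic, and plurisubharmonic functions," *Ann. Sci. École Norm. Sup.* **12**, pp. 47–84, 1979.

[6] M. Gromov, *Metric Structures for Riemannian and Non-Riemannian Spaces*, Birkhäuser, 1999.

[7] K. Grove and P. Petersen, "Bounding homotopy types by geometry," *Ann. of Math.* **128**, pp. 195–206, 1988.

[8] E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks, "Witness sets for families of binary vectors," *J. Combin. Theory Ser. A* **73**, pp. 376–380, 1996.

[9] F. Mémoli, "Some properties of Gromov–Hausdorff distances," *Discrete Comput. Geom.* **48**, pp. 416–440, 2012.

[10] F. Mémoli and G. Sapiro, "A theoretical and computational framework for isometry invariant recognition of point cloud data," *Found. Comput. Math.* **5**, pp. 313–347, 2005.

[11] V. Oles and K. R. Vixie, "Lipschitz (non-)equivalence of the Gromov–Hausdorff distances, including on ultrametric spaces," arXiv:2204.10250.

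[12] P. Petersen, "A finiteness theorem for metric spaces," *J. Differential Geom.* **31**, pp. 387–395, 1990.

[13] A. Petrunin, "Semiconcave functions in Alexandrov's geometry," *Surveys in Differential Geometry* **11**, 2007.

[14] M. Roeer, "On the finite-dimensional approximation of the Kuratowski embedding for compact Riemannian manifolds," arXiv:1305.1529.

[15] U. Vishkin, "Deterministic sampling: a new technique for fast pattern matching," *SIAM J. Comput.* **20**, pp. 22–40, 1991.

[16] V. Zolotov, "Bi-Lipschitz embeddings of SRA-free spaces into Euclidean spaces," arXiv:1906.02477.
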